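# Does one size fit all? A distribution-free theory of fiducial inference for interval-censored data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cui, Hannig and Kosorok proposed a nonparametric fiducial distribution for interval-censored data. They argued, mainly by simulation, that it adapts to every non-informative censoring mechanism and improves on the nonparametric maximum likelihood estimator (NPMLE). We determine how much of this holds without smoothness or design assumptions. The fiducial distribution concentrates at the NPMLE uniformly over all datasets, and both are consistent uniformly over all event time distributions and all non-informative mechanisms. However, with $K$ inspections per subject on average, its maximal risk has exact order $(K/n)^{1/4}$ for $1\le K\le n^{1/5}$. It therefore misses the cube-root rate, and the average coverage of its intervals can be arbitrarily close to zero. The cause is a second-order term in its log normalizing constant, which we identify as a Hellinger affinity. This also gives central limit theorems for the number of linear extensions of random interval orders.

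**keywords:** Coarsening at random, Current status data, Fiducial inference, Linear extensions, Maximal risk, Mixed case censoring

## 1 Introduction

In many follow-up studies the time of an event is known only to fall between two visits. The standard estimator of its distribution is the NPMLE (Turnbull, 1976; Groeneboom and Wellner, 1992). Its consistency has been proved under moment conditions on the number of inspections (Schick and Yu, 2000; van der Vaart and Wellner, 2000; Dümbgen et al., 2006), and for particular mixtures with exact observations (Yu et al., 2000). Confidence intervals have likewise been developed one censoring model at a time (Banerjee and Wellner, 2005; Sen and Banerjee, 2007).

Building on Cui and Hannig (2019), Cui, Hannig and Kosorok (2021), hereafter CHK, gave a single fiducial construction for all of these models and described it as "one size fits all". In their simulations it gives shorter intervals than its competitors and about half the mean squared error of the NPMLE. They showed that its most plausible element is an NPMLE, and proved a Bernstein–von Mises theorem for intervals of length $o(n^{-2})$. They left the rate for a fixed number of inspections open.

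The normalizing constant $V_n$ of this distribution is the proportion of orderings of the subjects that agree with the data. Answering a question of McDiarmid et al. (2018), Nicolay (2026) and Loots (2026) found $\log V_n$ up to $o(n)$, and Loots identified the limit as a maximized expected log-likelihood. At that precision the fiducial distribution cannot be told apart from the likelihood.

This paper gives four results.

(i) *Universal consistency.* The fiducial distribution and the NPMLE are consistent uniformly over all distributions and all non-informative mechanisms (Theorem 3.1). To our knowledge this is new for both.

(ii) *The exact worst-case rate.* With $K\le n^{1/5}$ inspections per subject on average, the maximal risk is of order $(K/n)^{1/4}$ (Theorem 3.2).

(iii) *Loss of coverage.* For current status data the fiducial intervals always have average length $O(n^{-1/3})$, yet they can miss the truth by order $n^{-1/4}$ at most times (Proposition 3.1 and Theorem 3.3).

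(iv) *The second-order term.* We find $\log V_n$ up to $o_P(n^{1/2})$, both for mixed case censoring and for the model of McDiarmid et al. (Theorems 3.4 and 3.5).

Several tools are borrowed. Nicolay and Loots cover the fiducial polytope by boxes, and we combine this with a bracketing argument in the style of Wong and Shen (1995). Inequality (B.2) is an exponential form of the antichain inequality of Edelman et al. (1989). Lemma C.2 adapts the first-moment count of increasing subsequences of Lifschitz and Pittel (1981); Loots (2026) uses a related decomposition by records. Our use of the Prékopa–Leindler inequality follows Maurey (1991).

## 2 Methodology

### 2.1 Setup and notation

The event times $T_i\in(0,\infty)$ have distribution function $F_0$, and we observe intervals $I_i=(l_i,r_i]\ni T_i$, $i=1,\dots,n$. Distribution functions satisfy $F(0)=0$ and $F(\infty)=1$, with mass at $\infty$ allowed, and $F(I)=F(r)-F(l)$. An exact observation is written $(t-,t]$, where the symbol $t-$ precedes $t$ and follows all earlier times.

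Subjects are independent. Censoring is *non-informative* if for each $i$ there is a measure $\nu_i$ on the nondegenerate intervals, with $\nu_i\{I\ni t\}\le1$ for every $t$, such that given $T_i=t$ the observation has law
$$1\{t\in I\}\,\nu_i(dI)+(1-\nu_i\{I\ni t\})\,\delta_{(t-,t]}.\tag{1}$$
This is coarsening at random (Gill et al., 1997). It covers right, left, double and case $K$ censoring, infinitely many inspections, and all mixtures of these. The $\nu_i$ may depend on $i$ and on $n$.

*Mixed case censoring* is the following special case. Subjects are identically distributed and are inspected at a random number $N$ of times $0=C_0<C_1<\dots<C_N<C_{N+1}=\infty$, independently of $T$. Put
$$\nu=E\sum_{j=1}^{N+1}\delta_{(C_{j-1},C_j]},\qquad G=E\sum_{j=1}^N\delta_{C_j}.$$
An observation then has law $F_0(I)\nu(dI)$. Current status data have $N=1$.

Since $F_0$ is identified only where subjects are observed, we use the loss
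$$d_n(F,F')=\frac1{2n}\sum_{i=1}^n\{|F(l_i)-F'(l_i)|+|F(r_i)-F'(r_i)|\}.$$
We write $|\cdot|$ for the Lebesgue measure of a set and for the total mass of a positive measure. The letters $c$ and $C$ denote positive constants.

### 2.2 The fiducial distribution

Inverting the data generating equation $T_i=F^{-1}(U_i)$ gives
$$Q(u)=\{F:F(l_i)<u_i\le F(r_i),\ i=1,\dots,n\}.$$
This set is nonempty exactly when $u$ lies in
$$\mathcal O=\{u\in(0,1)^n:u_i<u_j\text{ whenever }r_i\le l_j\}.$$
The fiducial distribution of CHK is the law of $Q^\star=Q(U^\star)$, where $U^\star$ is uniform on $\mathcal O$. We write $\Pr^\star$ and $E^\star$ for this law given the data. The envelopes of $Q^\star$ are
$$F^L(t)=\max\{U_i^\star:r_i\le t\},\qquad F^U(t)=\min\{U_i^\star:l_i\ge t\},\qquad 0<t<\infty,$$
with $\max\emptyset=0$ and $\min\emptyset=1$. CHK use the right-continuous version of $F^U$. With $F^L(\infty)=1$ we have $F^L\in Q^\star$.

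Their conservative interval is $J_n(t)=[q^L(t),q^U(t)]$, where $q^L(t)$ is the $\alpha/2$ quantile of $F^L(t)$ and $q^U(t)$ is the $1-\alpha/2$ quantile of $F^U(t)$. It contains their interpolation interval and their point estimator.

Up to a null set, $\mathcal O$ is a union of simplices of volume $1/n!$, one for each linear extension of the interval order (Stanley, 1986). Hence its volume is $V_n$, and the order statistics of $U^\star$ are those of $n$ independent uniform variables. Since $\mathcal O$ contains the interior of the box $\prod_i(F(l_i),F(r_i)]$,
$$V_n\ge\prod_iF(I_i)\quad\text{for every }F.\tag{2}$$

## 3 Theoretical results

### 3.1 Connection to the NPMLE for every dataset

Let $\widehat F_n$ be any maximizer of $\prod_iF(I_i)$.

**Theorem 3.1.** *There is a numerical sequence $\epsilon_n\to0$ with the following properties.*

*(a) For every dataset of $n$ intervals, $E^\star\sup_{F\in Q^\star}d_n(F,\widehat F_n)\le\epsilon_n$.*

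*(b) For every $F_0$ and all $\nu_1,\dots,\nu_n$ as in (1),*
$$E\,d_n(\widehat F_n,F_0)\le\epsilon_n,\qquad EE^\star\sup_{F\in Q^\star}d_n(F,F_0)\le2\epsilon_n.$$

Part (a) involves no sampling model. Part (b) establishes the "one size fits all" property at the level of consistency.

### 3.2 The exact worst-case rate

Let $\mathcal R_n(K)$ be the supremum of $EE^\star\sup_{F\in Q^\star}d_n(F,F_0)$ over all $F_0$ and all mixed case mechanisms with $EN\le K$.

**Theorem 3.2.** *For all $n,K\ge1$,*
$$\mathcal R_n(K)\le6(K/n)^{1/4}.$$
*There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$ and integers $1\le K\le n^{1/5}$,*
$$\mathcal R_n(K)\ge c(K/n)^{1/4}.$$
*The lower bound also holds with $\inf_{F\in Q^\star}$ in place of $\sup_{F\in Q^\star}$, and with $F_0$ restricted to have a density bounded by $1/c$.*

For current status data the NPMLE is an isotonic regression, with risk $O(n^{-1/3})$ uniformly in $F_0$ and $G$ (Zhang, 2002). So the fiducial distribution is not minimax rate optimal, whichever element of $Q^\star$ is selected. Its worst case also deteriorates as inspections are added.

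Over all non-informative mechanisms, the maximal risk tends to zero and is at least $cn^{-1/5}$. We have not found its exact order, and our proof of Theorem 3.1 gives no rate.

### 3.3 Length and coverage of the fiducial intervals

**Proposition 3.1.** *For every current status dataset, with inspection times $t_1,\dots,t_n$, we have $n^{-1}\sum_i|J_n(t_i)|\le C_\alpha n^{-1/3}$, where $C_\alpha$ depends only on $\alpha$.*

**Theorem 3.3.** *Consider current status data with inspection times uniform on $(0,1)$. For all $\alpha,\epsilon\in(0,1)$ there are $c>0$ and distribution functions $F_{0,n}$, with densities bounded by $1/c$, such that under $F_{0,n}$*
$$\limsup_{n\to\infty}\int_0^1\Pr\{\operatorname{dist}(F_{0,n}(t),J_n(t))\le cn^{-1/4}\}\,dt\le\epsilon.$$

Thus no fixed adjustment of the nominal level makes the intervals uniformly valid. The $F_{0,n}$ oscillate on the scale $n^{-1/4}$, so there is no conflict with the good performance that CHK observed for smooth distributions.

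### 3.4 Second-order behavior of the normalizing constant

**Theorem 3.4.** *Consider mixed case censoring with $EN<\infty$ and $F_0$ continuous. Let $\gamma$ be the density of the absolutely continuous part of the image of $G$ under $F_0$, and let $\mathcal A=\int_0^1\gamma^{1/2}$. Then*
$$\log V_n=\sum_{i=1}^n\log F_0(I_i)+2\mathcal A\,n^{1/2}+o_P(n^{1/2}).$$
*Consequently, in distribution,*
$$n^{-1/2}\{\log V_n-nE\log F_0(I)\}\to N\big(2\mathcal A,\operatorname{var}\log F_0(I)\big).$$

If $F_0$ and $G$ have densities, $\mathcal A$ is the Hellinger affinity $\int(f_0g)^{1/2}$. The fiducial distribution thus gives extra weight to distributions that spread their mass over the inspection times. This weight is of order $n^{1/2}$ on the log scale, so it can outweigh the likelihood at distances up to $n^{-1/4}$. That is the source of Theorems 3.2 and 3.3.

In the classical random interval order the measure $\nu$ is infinite, and the second-order term is larger.

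**Theorem 3.5.** *Let the $I_i$ be independent, each spanned by two independent uniform points of $(0,1)$. Then, in distribution,*
$$\frac{\log V_n+n\log4-2(n\log n)^{1/2}}{n^{1/2}}\to N\Big(0,\frac{\pi^2}6\Big).$$

This refines the limit $V_n^{1/n}\to1/4$ of Nicolay (2026) and Loots (2026).

# Appendix

We often use the following consequence of symmetrization and Doob's inequality. If the pairs $(\omega_i,t_i)$ are independent and $J$ ranges over intervals, then
$$E\sup_J\Big|\sum_i\big(\omega_i1\{t_i\in J\}-E\omega_i1\{t_i\in J\}\big)\Big|^2\le C\sum_iE\omega_i^2.\tag{3}$$

## A Lemma A.1 and its proof

**Lemma A.1.** *Let $0\le\lambda\le\rho\le1$ be random variables whose two laws average to Lebesgue measure, and let $\xi$ be an independent uniform variable. Up to null sets, there is at most one nondecreasing $x:[0,1]\to[0,1]$ such that, with $X=x(\rho)-x(\lambda)$ and $1/0=\infty$,*

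*(a) $x(\lambda)+\xi X$ is uniform on $(0,1)$;*

*(b) $A_x(s):=E[X^{-1};\lambda<s<\rho]\le1$ for every $s$.*

*Proof.* Take $x$ right continuous with $x(0-)=0$ and $x(1)=1$, so that $dx$ is a probability measure. Almost surely $\lambda$ and $\rho$ avoid its atoms. By (b), $X>0$ almost surely on $\{\lambda<\rho\}$.

Applying the quantile function $x^{-1}$ to the variable in (a) gives a variable with law $dx$. The event $\{\lambda<\rho\}$ contributes $A_x\,dx$ to this law. On $\{\lambda=\rho\}$ we have $x^{-1}(x(\lambda))=\lambda$ unless $x(\lambda)$ is one of the countably many levels at which $x$ is flat. By (a), this exception has probability zero. Hence
$$(1-A_x)\,dx=m,\qquad m:=\Pr(\lambda=\rho\in\cdot).$$

Let $y$ be another solution, with increment $Y$, and let $x',y'$ be the densities with respect to $dx+dy$. Then $(1-A_x)x'=(1-A_y)y'$ with all factors nonnegative, so $(A_y-A_x)(x'-y')\le0$. By Fubini's theorem,
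$$E\Big[\frac{(X-Y)^2}{XY};\lambda<\rho\Big]=\int(A_y-A_x)(dx-dy)\le0.$$
Thus $X=Y$ almost surely, and $A_x=A_y=:A$. For $\Delta=x-y$ it follows that $\Delta(\lambda)=\Delta(\rho)$ almost surely and $(1-A)\,d\Delta=0$.

Put $B=x|\Delta|$. The variation measure of $|\Delta|$ is dominated by that of $\Delta$, so the product rule gives $(1-A)\,dB=|\Delta|\,dm$. Since $B(0-)=B(1)=0$,
$$0=\int A\,dB+\int(1-A)\,dB=E\Big[\frac{B(\rho)-B(\lambda)}X;\lambda<\rho\Big]+\int|\Delta|\,dm=E|\Delta(\lambda)|.$$
So $\Delta$ vanishes almost surely at $\lambda$ and at $\rho$, and hence almost everywhere. ∎

## B Proof of Theorem 3.1

**The rank scale.** Order the $2n$ endpoints, placing right endpoints before left endpoints in a tie. Let $\lambda_i<\rho_i$ be the ranks of $l_i,r_i$ divided by $2n$. Then $r_i\le l_j$ if and only if $\rho_i<\lambda_j$. The intervals indexed by $S_s=\{i:\lambda_i<s<\rho_i\}$ therefore have a common point, namely their smallest right endpoint.

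Through its values at the endpoints, each $F$ defines a nondecreasing step function of the rank, and $d_n$ becomes the $L^1[0,1]$ distance. At the ranks, every $F\in Q^\star$ lies between
$$y_n^L(s)=\max\{U^\star_j:\rho_j\le s\}\quad\text{and}\quad y_n^U(s)=\min\{U_j^\star:\lambda_j\ge s\}.$$
Given the other coordinates, $U_i^\star$ is uniform on $(a_i,b_i)=(y_n^L(\lambda_i),y_n^U(\rho_i))$. Put $W_i=b_i-a_i$.

**Two inequalities for the fiducial distribution.** For continuous $\phi$ on $[0,1]^3$, let
$$\xi_i=\phi(a_i,b_i,U_i^\star)-\int_0^1\phi(a_i,b_i,a_i+zW_i)\,dz.$$
For $j\ne i$, let $\xi_j^{(i)}$ be $\xi_j$ computed with subject $i$ ignored. It does not involve $U_i^\star$, so $E^\star\xi_i\xi_j=E^\star\xi_i(\xi_j-\xi_j^{(i)})$. For each $j$ this difference is nonzero for at most two values of $i$, those attaining $a_j$ and $b_j$. Hence
$$E^\star\Big(\sum_i\xi_i\Big)^2\le20n\|\phi\|_\infty^2.\tag{B.1}$$

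Next, for $\delta>0$ and every $s$,
$$E^\star\prod_{i\in S_s}(1+\delta/W_i)\le(1+\delta)^n.\tag{B.2}$$
We may assume that $s$ is not a rank. The subjects outside $S_s$ form a left group and a right group. Their coordinates have density proportional to $\prod_{i\in S_s}W_i$ on their own order polytope. Map the left coordinates by $u\mapsto u/(1+\delta)$ and the right ones by $u\mapsto(u+\delta)/(1+\delta)$. This sends the polytope injectively into itself, has Jacobian $(1+\delta)^{-(n-\#S_s)}$, and changes each $W_i$ into $(W_i+\delta)/(1+\delta)$. A change of variables gives (B.2).

There are $O(n)$ different sets $S_s$. By Markov's inequality, with fiducial probability $1-O(1/n)$,
$$\max_s\frac1n\sum_{i\in S_s}\log(1+\delta/W_i)\le\delta+\frac{2\log n}n.\tag{B.3}$$

**The NPMLE.** Its optimality condition is $n^{-1}\sum_i1\{t\in I_i\}/\widehat F_n(I_i)\le1$ for all $t$, with equality $\widehat F_n$-almost everywhere (Gentleman and Geyer, 1994). The inequality gives $n^{-1}\sum_{i\in S_s}1/\widehat F_n(I_i)\le1$. The equality says that the uniform laws on the intervals $(\widehat F_n(l_i),\widehat F_n(r_i)]$ average to the uniform law on $(0,1)$.

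**The true distribution.** Write $T_i=F_0^{-1}(U_i)$. By (1), given $I_i$ the variable $U_i$ is uniform on $[F_0(l_i),F_0(r_i)]$. Chebyshev's inequality gives, for continuous $\phi$,
$$\frac1n\sum_i\int_0^1\phi\{F_0(l_i)+zF_0(I_i)\}\,dz=\int_0^1\phi+O_P(n^{-1/2}).\tag{B.4}$$
Also by (1), $E[1\{t\in I_i\}/(F_0(I_i)+\delta)]\le\nu_i\{I\ni t\}+(1-\nu_i\{I\ni t\})=1$. So (3) gives
$$\max_s\frac1n\sum_{i\in S_s}\frac1{F_0(I_i)+\delta}\le1+O_P(n^{-1/2}).\tag{B.5}$$
Both bounds are uniform in $F_0$ and the $\nu_i$.

**Passage to the limit.** Take any sequence of datasets for (a), or of models for (b). It suffices to show that every subsequence has a further subsequence along which the loss tends to zero almost surely. Choose it so that the error terms above tend to zero almost surely, for countable dense sets of functions $\phi$ and all rational $\delta>0$. Require also that the empirical law of the $U_i^\star$ tends to the uniform law.

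Fix such an outcome. By compactness and Helly's theorem, we may restrict to subsequences on which the empirical law of $(\lambda_i,\rho_i,U_i^\star)$ converges to the law of some $(\lambda,\rho,U)$, and on which all the monotone functions above converge at continuity points. The laws of $\lambda$ and $\rho$ average to Lebesgue measure. They have no atoms, so the values of the monotone functions at $\lambda_i$ and $\rho_i$ converge jointly in law as well.

The limit of $\widehat F_n$ satisfies condition (a) of Lemma A.1, and satisfies (b) by lower semicontinuity. The same holds for the limit of $F_0$, by (B.4) and by (B.5) with $\delta\downarrow0$.

Let $y^L\le y^U$ be the limits of $y_n^L$ and $y_n^U$. By (B.1), given $y^L(\lambda)$ and $y^U(\rho)$, the variable $U$ is uniform between them. On the other hand, $y_n^U(\lambda_i)\le U_i^\star\le y_n^L(\rho_i)$. The proof of (B.1) is unchanged if $\phi$ also depends continuously on $(\lambda_i,\rho_i)$, and we include such $\phi$ in our countable set. So $U$ is uniform on $[y^L(\lambda),y^U(\rho)]$ even given $(\lambda,\rho)$, while $y^U(\lambda)\le U\le y^L(\rho)$.

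This forces $y^L=y^U$ at $\lambda$ and $\rho$ almost surely, and hence almost everywhere. The common limit satisfies (a), because $U$ is uniform. Dividing the limit of (B.3) by $\delta$ and letting $\delta\downarrow0$ gives (b). By Lemma A.1 all the limits agree, so the $L^1$ distances tend to zero. ∎

## C Lemmas C.1–C.3 and their proofs

From here on there are no exact observations, and $\mathcal L_n=\prod_iF_0(I_i)$.

**Lemma C.1.** *Let $\Gamma$ be a finite measure on $(0,\infty)$ and $M$ a positive integer. All distribution functions can be covered by at most $4^M$ brackets $F_-\le F\le F_+$ with $F_-(0)=0$, $F_+(\infty)=1$ and $\int(F_+-F_-)\,d\Gamma\le2|\Gamma|/M$. With $W(I)=F_+(r)-F_-(l)$,*
$$\Pr{}^\star(Q^\star\text{ meets the bracket})\le\prod_iW(I_i)/F_0(I_i).\tag{C.1}$$

*Proof.* Choose $0=t_0<\dots<t_{m+1}=\infty$ with $m<M$ and $\Gamma\{(t_j,t_{j+1})\}\le|\Gamma|/M$. For integers $0=k_0\le\dots\le k_{m+1}=M-1$, put $F_-=k_j/M$ on $[t_j,t_{j+1})$ and $F_+=(k_j+1)/M$ on $(t_{j-1},t_j]$. These brackets have the stated properties. If $Q(u)$ meets a bracket, then $u$ lies in the box $\prod_i(F_-(l_i),F_+(r_i)]$. Now apply (2). ∎

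Call $(r_i,U_i^\star)$ a *corner* if $r_i<\infty$ and $U_i^\star=F^L(r_i)$.

**Lemma C.2.** *Let the $I_i$ be independent with law $F_0(I)\nu(dI)$, where $\nu\{I\ni t\}\le1+p$ for all $t$. Let $G$ be the marginal of $\nu$ for finite right endpoints. For Borel sets $A_1,B_1,\dots,A_m,B_m$,*
$$E\Big[\frac{V_n}{\mathcal L_n}\Pr{}^\star\Big(\text{all corners lie in }\bigcup_jA_j\times B_j\Big)\Big]\le\exp\Big[np+2\sum_j\{nG(A_j)|B_j|\}^{1/2}\Big].$$

*Proof.* Almost surely the corners increase strictly in both coordinates, and they determine $F^L$. Every other $U_i^\star$ lies in $(F^L(l_i),F^L(r_i)]$. The volume in question is therefore at most $\sum_S\int\prod_{i\notin S}F^L(I_i)\,du_S$. Here $S$ is the set of corner subjects, and the integral is over increasing configurations in the given union.

Divide by $\mathcal L_n$ and take expectations. Each $i\notin S$ contributes at most $\int F^L(I)\,d\nu\le1+p$. Each $i\in S$ contributes at most $G(dr_i)\,du_i$. If $k_j$ corners are assigned to the $j$th product set, the subjects can be chosen in at most $\prod_jn^{k_j}/k_j!$ ways. Monotonicity within each set gives a further factor $\prod_j1/k_j!$. Finally, $\sum_kz^k/(k!)^2\le\exp(2z^{1/2})$. ∎

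For the lower bound, let the $I_i$ be independent and identically distributed. Let $F_1$ be a continuous distribution function with $w_i=F_1(I_i)>0$ almost surely, and put $x_i=F_1(l_i)$ and $y_i=F_1(r_i)$. Fix $0<b\le\ell\le\eta/4$, with $1/\ell$ an integer, and $0<\kappa\le1/2$. A *block* is an interval $((j-1)\ell,j\ell)\subset(0,1)$. Let $D$ be a fixed union of blocks, and define
$$v=E[w^{-2};w\ge\eta],\qquad\mu=E[w^{-1}(\delta_y-\delta_x);w\ge\eta].$$
Write $\|\mu\|_D$ for the total variation of $\mu$ on $D$.

Subject $i$ is a *candidate* for the block $B$ if $w_i\ge\eta$, $y_i\in B$, and $y_i$ is not an atom of the law of $y$. Summing over the candidates, set
$$\Omega_B=\sum_iw_i^{-1}\delta_{y_i},\qquad z_B=\Big\{\frac{(1-\kappa)\,\ell\,|\Omega_B|}{1+2\ell/\eta}\Big\}^{1/2}.$$
If $b=\ell$, every block in $D$ is called *regular*. If $b<\ell$, a block in $D$ is regular when $z_B\ge1+36\ell^2/b^2$ and $\Omega_B/|\Omega_B|$ is within Kolmogorov distance $b/(3\ell)$ of the uniform law on $B$. Let $\zeta(z)=\max\{0,2z-\log(1+z)-5\}$.

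**Lemma C.3.** *We have*
$$\log V_n\ge\sum_i\log w_i+\sum_{B\text{ regular}}\zeta(z_B)-R,$$
*where $R\ge0$ and, for an absolute constant $C$,*
$$ER\le C\Big\{n\ell\|\mu\|_D+(n\ell v)^{1/2}+n\ell^2v+n\log(1/\kappa)\,E\big[\min(1,b/w);\,w<\eta,\ x\text{ or }y\in D\big]\Big\}.$$

*Proof.* In each regular block with $z_B\ge1$, choose $k_B=\lfloor z_B\rfloor$ candidates and give them heights $h_i\in B$ that increase with $y_i$. Let $S$ be the set of all chosen subjects. On such a block, let $H(t)$ be the last height with $y_i\le t$, or the left end of the block if there is none. Elsewhere let $H(t)=t$. Keep only the choices with $\sup_t|H(t)-t|\le b$, and put
$$F=\kappa F_1+(1-\kappa)H\circ F_1.$$

The points with $u_i=F(r_i)$ for $i\in S$ and $F(l_i)<u_i<F(r_i)$ for $i\notin S$ lie in $\mathcal O$. Each such point determines $S$. Indeed, list the candidates of a block by increasing $y_i$. The chosen ones are those for which $(u_i-\kappa y_i)/(1-\kappa)$ exceeds both the left end of the block and all earlier values. Hence
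$$V_n\ge\sum_S\int(1-\kappa)^{\#S}\prod_{i\notin S}F(I_i)\,dh.$$

Let $R$ be the positive part of the supremum of $-\sum_i\log\{F(I_i)/w_i\}$ over the retained choices. Candidates satisfy $F(I_i)\le w_i(1+2\ell/\eta)$, so
$$V_n\ge e^{-R}\prod_iw_i\prod_B\frac{z_B^{2k_B}}{(k_B!)^2}P_B.$$
To define $P_B$, make $k_B$ independent draws from $\Omega_B/|\Omega_B|$ and pair them in increasing order with $k_B$ independent uniform heights. Then $P_B$ is the probability that the draws are distinct and $|H(t)-t|\le b$ on $B$.

A repeated draw has probability at most $k_B^2/(2\eta|\Omega_B|)\le1/8$. If $b=\ell$, the second requirement is automatic. Otherwise it holds once the empirical distribution functions of the draws and of the heights are within $2k_B^{-1/2}$ of their means. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), this fails with probability at most $4e^{-8}$. So $P_B\ge1/2$. Also $z^k/k!\ge e^{z-2}z^{-1/2}$ for $k=\lfloor z\rfloor\ge1$. Each block thus contributes at least $2z_B-\log(1+z_B)-5$ to the logarithm. We leave $H(t)=t$ on blocks where this number is negative.

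It remains to bound $R$. For $w_i<\eta$ we have
$$\log\{F(I_i)/w_i\}\ge\log\max(\kappa,1-2b/w_i)\ge-6\log(1/\kappa)\min(1,b/w_i),$$
and the left side is zero unless $x_i$ or $y_i$ lies in $D$. For $w_i\ge\eta$, use $\log(1+s)\ge s-s^2$ for $|s|\le1/2$. The quadratic terms have total expectation at most $4n\ell^2v$.

The linear terms sum to $(1-\kappa)\int\{H(t)-t\}\,\Xi(dt)$, where $\Xi=\sum_{w_i\ge\eta}w_i^{-1}(\delta_{y_i}-\delta_{x_i})$. On a block, both $H(t)$ and $t$ are monotone with values in its closure. So the integral is at most $2\ell\sum_{B\subset D}\sup_{J\subset B}|\Xi(J)|$ in absolute value, where $J$ ranges over intervals. By (3) and the Cauchy–Schwarz inequality, this has expectation at most $2n\ell\|\mu\|_D+C(n\ell v)^{1/2}$. ∎

## D Proof of Theorem 3.2

**Upper bound.** Apply Lemma C.1 with $\Gamma=G$ and $M=\lceil(nK)^{1/2}\rceil$. Fix a bracket and an inspection schedule. Let $p_j$ and $W_j$ be the values of $F_0(I)$ and $W(I)$ on the cells of the schedule. Put
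$$s=\sum_jW_j-1,\qquad h^2=\sum_j(W_j^{1/2}-p_j^{1/2})^2,\qquad e=\sup_F\max_j|F(C_j)-F_0(C_j)|,$$
with the supremum over the bracket. Then $s\ge0$ and $Es\le2K/M$.

The cell probabilities $q_j$ of any $F$ in the bracket satisfy $q_j\le W_j$. Hence
$$\tfrac12\sum_j|q_j-p_j|\le\|q^{1/2}-p^{1/2}\|_2\le h+s^{1/2},$$
and so $e^2\le2h^2+2s$. It follows that
$$\exp(e^2/4)\sum_j(W_jp_j)^{1/2}=\exp(e^2/4)\Big(1+\frac{s-h^2}2\Big)\le\exp(e^2/4)\Big(1+s-\frac{e^2}4\Big)\le1+2s.$$

Let $Z=\sup_{F\in Q^\star}\sum_i\max_j|F(C_{ij})-F_0(C_{ij})|^2$, where the $C_{ij}$ are the inspection times of subject $i$. By Jensen's inequality and (C.1),
$$\exp(E^\star Z/4)\le\{E^\star\exp(Z/2)\}^{1/2}\le\sum_{\text{brackets}}\prod_i\{W(I_i)/F_0(I_i)\}^{1/2}\exp(e_i^2/4).$$
The right side has expectation at most $4^M\exp(4nK/M)$. A second use of Jensen's inequality gives
$$EE^\star Z\le28(nK)^{1/2}.\tag{D.1}$$
Since $d_n(F,F_0)\le(Z/n)^{1/2}$ on $Q^\star$, the upper bound follows.

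**An unfavorable model.** Let $K=K_n\le n^{1/5}$ be any sequence of positive integers, and fix $\epsilon\in(0,1)$. Choose $a\le\epsilon/5$, with $1/a$ an integer, such that
$$(2a)^{1/2}+(1-\epsilon+2a)^{1/2}\le1-\epsilon/4.$$
Put $c_1=a\epsilon^{1/2}/2$. Let $1/\delta$ be the least multiple of $K$ that is at least $(n/K)^{1/4}/c_1$. Since $K\le(n/K)^{1/4}$,
$$\tfrac12c_1(K/n)^{1/4}\le\delta\le c_1(K/n)^{1/4}.$$

Inspect each subject at $C_j=(j-1+\xi)/K$, $j=1,\dots,K$, where $\xi$ is uniform on $(0,1)$. Then $G$ has density $K$ on $(0,1)$. For $t=(m+x)\delta\in[0,1)$, with $m$ an integer and $0\le x<1$, define
$$F_0(t)=t-\delta\tau_m\min\Big\{x,\frac{(1-a)(1-x)}a\Big\},\qquad\tau_m=\min\Big\{1,\frac{m\delta}a,\frac{1-(m+1)\delta}a\Big\}.$$
This is a distribution function on $[0,1]$ with density at most $1/a$. When $\tau_m=1$, it equals $m\delta$ for $x\le1-a$. For large $n$ these *flat pieces* have total length at least $1-4a$.

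Let $F_1$ be uniform on $(0,1)$ and $w=F_1(I)$. Consecutive inspections of a subject have the same $x$. Using this for the interior cells, and the decay of $\tau_m$ for the two end cells, we obtain for every cell
$$|F_0(I)/w-1|\le\delta/a.\tag{D.2}$$
Hence $E\prod_i\{F_0(I_i)/w_i\}\le\exp(n\delta^2/a^2)$, and
$$\log\mathcal L_n\le\sum_i\log w_i+(\epsilon/4)(nK)^{1/2}+O_P(1).$$

Apply Lemma C.3 with all blocks in $D$ and
$$L=\log\log n,\quad1/\ell=\lceil(nK)^{1/2}/L\rceil,\quad b=\ell,\quad\kappa=1/L,\quad\eta=1/(K\log n).$$
Here $\nu(w<\eta)=2/\log n$ and $v\le\eta^{-2}$. The two endpoint marginals of $\nu$ agree on $(0,1)$, so (D.2) gives $\|\mu\|_D\le4/\log n+4K\delta/a$. The last expectation in the bound for $ER$ is at most $4\ell/\log n$. Thus $ER=o\{(nK)^{1/2}\}$.

For every block to the right of $\eta$, the mass $|\Omega_B|$ has mean $nK\ell\{1+o(1)\}$, and its variance is at most $1/\eta$ times its mean. So $z_B/L\to1$ in probability, uniformly in these blocks. We conclude that
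$$\log(V_n/\mathcal L_n)\ge\{2-\epsilon/4-o_P(1)\}(nK)^{1/2}.\tag{D.3}$$

**The fiducial distribution avoids the truth.** Let $\mathcal E$ be the event that $|F^L-F_0|\le a\delta$ on a subset of the flat pieces of measure at least $\epsilon$. The set where this inequality holds meets each flat piece in an interval. On $\mathcal E$ it therefore contains a union $A$ of cells of the grid with mesh $a\delta$, with $|A|\ge\epsilon-2a$.

A corner with time in $A$ has height within $a\delta$ of a multiple of $\delta$. These heights form a set of measure $2a$. Lemma C.2 and a union bound over $A$ give
$$E\big[(V_n/\mathcal L_n)\Pr{}^\star(\mathcal E)\big]\le2^{1/(a\delta)}\exp\{(2-\epsilon/2)(nK)^{1/2}\}.$$
Since $1/\delta=o\{(nK)^{1/2}\}$, comparison with (D.3) shows that $\Pr^\star(\mathcal E)\to0$ in probability.

To pass from $F^L$ to all of $Q^\star$, suppose that $Q(u)$ contains $F$ and $F'$. Then $u$ lies in the boxes of both their brackets. For a given schedule, the side lengths of the intersection of these boxes, summed over the cells, are at most $1+s+s'-\max_j|F-F'|(C_j)$. This has expectation at most $1+4K/M-\int_0^1|F-F'|$. By (2) and a union bound over pairs of brackets,
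$$E\Pr{}^\star\Big(\sup_{F,F'\in Q^\star}\int_0^1|F-F'|>11(K/n)^{1/2}\Big)\le16^M\exp\{4nK/M-11(nK)^{1/2}\}\to0.$$
Since $(K/n)^{1/2}=o(\delta)$, we have shown the following.

(∗) *With probability tending to one, every $F\in Q^\star$ satisfies $|F-F_0|>a\delta/2$ on $(0,1)$ outside a union of $O(1/\delta)$ intervals of total length at most $2\epsilon$.*

Take $\epsilon=1/32$. At least $n$ observed endpoints lie in $(0,1)$, and by (D.2) both $l$ and $r$ have density at most $2$ there. By (3), the exceptional set in (∗) contains at most $n/4+O_P(n^{1/2}/\delta)$ endpoints, uniformly in $F$. Hence $\inf_{F\in Q^\star}d_n(F,F_0)\ge a\delta/8$ with probability tending to one. The sequence $K_n$ was arbitrary, so the lower bound follows. ∎

## E Proofs of Proposition 3.1 and Theorem 3.3

*Proof of Proposition 3.1.* Call the observations $(0,r_i]$ positive and the others negative. The vector $v$ of negative coordinates of $U^\star$ has density $f(v)$ proportional to $\prod_{i\text{ positive}}F^U(r_i)$. Each factor is a concave function of $v$ with values in $(0,1]$. Given $v$, the positive coordinates are independent and uniform on $(0,F^U(r_i))$.

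Suppose that $[s,s']$ and $[s',t]$ each contain $k$ positive inspection times. For $x>0$, let
$$A=\{F^U(s)\ge q^U(s)\},\qquad A'=\{F^U(s')\le q^U(s)-x\}.$$
The function $-\log$ has second derivative at least one on $(0,1]$. So for $v\in A$ and $v'\in A'$,
$$f\{(v+v')/2\}\ge\{f(v)f(v')\}^{1/2}\exp(kx^2/8).$$
The Prékopa–Leindler inequality gives $\Pr^\star(A)\Pr^\star(A')\le\exp(-kx^2/4)$, and $\Pr^\star(A)\ge\alpha/2$. Conditional uniformity gives $\Pr^\star\{F^L(t)\le F^U(s')-x\}\le e^{-kx}$.

Take $x$ to be a large multiple of $k^{-1/2}$, depending on $\alpha$. Then $\Pr^\star\{F^L(t)\le q^U(s)-2x\}<\alpha/2$. Consequently,
$$q^U(s)\le q^L(t)+C_\alpha k^{-1/2}\quad\text{whenever }[s,t]\text{ contains }2k\text{ positive inspection times}.\tag{E.1}$$
Sum (E.1) over the ordered positive times and telescope the monotone function $q^L$. The total length of $J_n$ at these times is at most $4k+C_\alpha nk^{-1/2}$. Take $k=\lceil n^{2/3}\rceil$. The negative times are handled by reversing time and replacing $u$ by $1-u$. ∎

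*Proof of Theorem 3.3.* Use the model of Appendix D with $K=1$, and put $h=n^{-1/3}$. By (3), with probability tending to one, every interval $[t,t+h]\subset[a,1]$ contains at least $an^{2/3}/4$ positive times. Integrating (E.1) gives
$$\int_a^{1-h}|J_n(t)|\,dt=O_P(n^{-1/3})=o_P(\delta).$$
So $|J_n(t)|\le a\delta/4$ outside a set of measure $a+o_P(1)$.

Suppose that both $|J_n(t)|$ and $\operatorname{dist}(F_0(t),J_n(t))$ are at most $a\delta/4$. Then $\Pr^\star\{|F^L(t)-F_0(t)|\le a\delta/2\}\ge1-\alpha$. By (∗) and Fubini's theorem, such $t$ have expected measure at most $2\epsilon/(1-\alpha)+o(1)$. For $c=ac_1/8$, the upper limit in the theorem is therefore at most $a+2\epsilon/(1-\alpha)$. This can be made arbitrarily small. ∎

## F Proof of Theorem 3.4

**Upper bound.** Call $t$ good if $G$ charges both $(t-h,t]$ and $[t,t+h)$ for every $h>0$. Then $G$-almost every $t$ is good. At a good point, a positive proportion of the subjects is inspected in each of these intervals. So (D.1), monotonicity and the continuity of $F_0$ give $F^L(t)\to F_0(t)$ in probability.

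Fix $\delta>0$, and divide time into finitely many intervals on which $F_0$ varies by at most $\delta/2$. In each one charged by $G$, choose good points $t'\le t''$ so that the union $A$ of the intervals $[t',t'']$ has $G(A^c)\le\delta$. With probability tending to one, $\sup_A|F^L-F_0|\le\delta$.

Divide $[0,1]$ into $m$ equal cells $B_j$. On the last event, a corner with time in $A\cap F_0^{-1}(B_j)$ has height within $\delta$ of $B_j$. Lemma C.2 and Markov's inequality give
$$\frac{\log(V_n/\mathcal L_n)}{2n^{1/2}}\le\sum_j\{G(F_0^{-1}B_j)(1/m+2\delta)\}^{1/2}+\delta^{1/2}+o_P(1).$$
As $\delta\to0$, the deterministic part tends to $\int\gamma_m^{1/2}$, where $\gamma_m=mG(F_0^{-1}B_j)$ on $B_j$. By Lebesgue's differentiation theorem, $\gamma_m\to\gamma$ almost everywhere. Since $\int\gamma_m=EN$, the functions $\gamma_m^{1/2}$ are uniformly integrable. Hence $\int\gamma_m^{1/2}\to\mathcal A$.

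**Lower bound.** Fix $L$, $\kappa$ and $\eta$. Apply Lemma C.3 with $F_1=F_0$, $1/\ell=\lceil n^{1/2}/L\rceil$, $b=\ell$ and all blocks in $D$. Put $\theta=\nu(0<w<\eta)$.

By telescoping, $\int(\delta_y-\delta_x)\,d\nu=\delta_1-\delta_0$, so $\|\mu\|_D\le2\theta$. Also $v\le\eta^{-2}$ and $E[\min(1,\ell/w);w<\eta]\le\ell\theta$. Therefore
$$ER\le CL\log(1/\kappa)\,\theta\,n^{1/2}+o(n^{1/2}).$$

Let $\gamma^\eta$ be the density of the absolutely continuous part of $\nu(w\ge\eta,\,y\in\cdot)$. For almost every $u$, the block $B$ containing $u$ satisfies $E|\Omega_B|/(n\ell)\to\gamma^\eta(u)$. Since $\operatorname{var}|\Omega_B|\le E|\Omega_B|/\eta$, we get $z_B\to z(u):=L\{(1-\kappa)\gamma^\eta(u)\}^{1/2}$ in probability. Dominated convergence, applied to $\{\zeta(z(u))-\zeta(z_B)\}_+$, gives
$$n^{-1/2}\sum_B\zeta(z_B)\ge L^{-1}\int_0^1\zeta(z(u))\,du-o_P(1).$$

As $\eta\downarrow0$, we have $\theta\to0$ and $\gamma^\eta\uparrow\gamma$ almost everywhere. Intervals with $w=0$ play no role, because they lie at countably many levels of $F_0$. Now let $L\to\infty$ and $\kappa\to0$ to obtain the expansion.

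Finally, $E\log^2F_0(I)\le(EN+1)\sup_{0<p\le1}p\log^2p<\infty$, so the central limit theorem applies to $\log\mathcal L_n$. ∎

## G Proof of Theorem 3.5

Let $F_0(t)=\sin^2(\pi t/2)$, the optimizer found by Nicolay (2026) and Loots (2026), and let $f_0=F_0'$. Put
$$w=F_0(I)=\sin\frac{\pi(r+l)}2\,\sin\frac{\pi(r-l)}2,\qquad\nu(dI)=\frac{2\,dl\,dr}w.$$
An observation has law $F_0(I)\nu(dI)$. In the variables $x=\tan(\pi l/2)$ and $y=\tan(\pi r/2)$, the measure $\nu$ is $8\,dx\,dy/\{\pi^2(y^2-x^2)\}$. Hence $\nu\{I\ni t\}=(8/\pi^2)\sum_{k\ge0}(2k+1)^{-2}=1$ for $0<t<1$.

The Fourier expansion
$$\log|F_0(s)-F_0(t)|=-\log4-\sum_{k\ge1}\frac2k\cos(k\pi s)\cos(k\pi t)$$
shows that $\log w$ has mean $-\log4$ and variance $\pi^2/6$. With $\Lambda=\log n$, it therefore suffices to prove
$$\log(V_n/\mathcal L_n)=2(n\Lambda)^{1/2}+o_P(n^{1/2}).\tag{G.1}$$
We use the bound $w\ge(r-l)\min(r,1-l)$, and the following identities, which can be checked by differentiation:
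$$f_0(r)\int_0^l\frac{ds}{F_0(r)-F_0(s)}=f_0(l)\int_r^1\frac{ds}{F_0(s)-F_0(l)}=\log\frac{\sin\{\pi(r+l)/2\}}{\sin\{\pi(r-l)/2\}}.\tag{G.2}$$

**Upper bound.** Put $\epsilon=n^{-1/2}\Lambda^{-2}$, and replace each interval with $r-l<\epsilon$ by $(0,\infty]$. This can only increase $V_n$. Since $w\ge(r-l)^2$, it changes $\log\mathcal L_n$ by $O_P(n\epsilon\Lambda)=o_P(n^{1/2})$.

The new data have law $F_0(I)\nu'(dI)$. Here $\nu'$ is the restriction of $\nu$ to $\{r-l\ge\epsilon\}$, plus an atom of mass $p\le2\epsilon$ at $(0,\infty]$. The bound on $w$ gives $|\nu'|=O(\Lambda^2)$. By (G.2), the marginal $G$ of $\nu'$ for finite right endpoints has density at most $2\log(1/\epsilon)/f_0$.

We first locate $F^L$ for the new data. For a distribution function $F$, let $\Delta=F-F_0$ have mean $\bar\Delta$ and variance $\sigma^3$ under Lebesgue measure on $[0,1]$. Every interval of length $\sigma$ contains a point where $|\Delta-\bar\Delta|\le\sigma$. Applying this at the two ends of $[0,1]$ gives $|\bar\Delta|\le3\sigma$. Monotonicity of $F$ and the bound $f_0\le2$ then give $\sup_{[0,1]}|\Delta|\le6\sigma$. Moreover,
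$$h^2:=\int\{F(I)^{1/2}-F_0(I)^{1/2}\}^2d\nu'\ge(\sigma^3-\epsilon)/2.$$

Apply Lemma C.1 with $M=\lceil n^{1/2}\rceil$ and $\Gamma$ the sum of the two endpoint marginals of $\nu'$ on $(0,\infty)$. For $F$ in a bracket, $s:=\int\{W(I)-F(I)\}\,d\nu'=O(\Lambda^2n^{-1/2})$, and
$$E\{W(I)/F_0(I)\}^{1/2}\le1+p/2+s-h^2/4.$$
If $\sup|\Delta|>n^{-1/7}$, the right side is at most $1-cn^{-3/7}$. Taking square roots in (C.1) gives
$$E\Pr{}^\star\Big(\sup_{[0,1]}|F^L-F_0|>n^{-1/7}\Big)\le4^M\exp(-cn^{4/7})\to0.$$

Divide $[0,1]$ into $m=\lceil\Lambda^2\rceil$ equal cells $A_j$. Let $B_j$ be the $n^{-1/7}$-neighborhood of the image of $A_j$ under $F_0$. For $1<j<m$,
$$G(A_j)F_0(A_j)\le\frac{2\log(1/\epsilon)}{m^2}\Big\{1+\frac C{\min(j-1,m-j)}\Big\}.$$
For the two end cells this product is $O(\Lambda^2/m^2)$. Hence
$$\sum_j\{G(A_j)|B_j|\}^{1/2}\le\{2\log(1/\epsilon)\}^{1/2}+o(1)=\Lambda^{1/2}+o(1).$$
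Since $np=o(n^{1/2})$, Lemma C.2 gives the upper bound in (G.1).

**Lower bound.** Return to the original data. Apply Lemma C.3 with $F_1=F_0$ and
$$1/\ell=\lceil n^{1/2}\Lambda^{-1/6}\rceil,\qquad b=\ell\Lambda^{-1/4},\qquad\eta=n^{-1/2}\Lambda^{10},\qquad\kappa=1/\Lambda.$$
Let $D$ consist of the blocks inside $[\Lambda^{-2},1-\Lambda^{-2}]$. Before ordering, the transformed endpoints are independent with density $\varphi(u)=\pi^{-1}\{u(1-u)\}^{-1/2}$. On $D$ we have $2/\pi\le\varphi\le\Lambda$. Also $\int_D\varphi=1-O(1/\Lambda)$ and $\int_D\varphi^2=O(\log\Lambda)$.

By (G.2), each of the two measures whose difference is $\mu$ has density
$$2\varphi(u)^2\log\frac{\sin^2\{\pi(r+l)/2\}}\eta=\varphi(u)^2\{\Lambda+O(\log\Lambda)\},\qquad u\in D.\tag{G.3}$$
Here $(l,r]$ is the interval with $w=\eta$ that ends, or respectively begins, at $F_0^{-1}(u)$. The midpoints of these two intervals differ by $O(\eta\Lambda)$, so $\|\mu\|_D=O(\eta\Lambda^4)$. Next, $v\le\nu(w\ge\eta)/\eta=O(\Lambda^2/\eta)$.

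On the event that $w<\eta$ and an endpoint lies in $D$, the variable $w$ has subdensity $O(\log\Lambda)$. The last term in the bound for $ER$ is therefore $O(nb\log^3\Lambda)$. All four terms are $o(n^{1/2})$.

Let $\varphi_B$ be the average of $\varphi$ over a block $B\subset D$. By (G.3), the measure $E\Omega_B$ has density $n\varphi_B^2\Lambda\{1+O(\log\Lambda/\Lambda)\}$ on $B$. By (3),
$$\Pr\Big(\sup_J|\Omega_B(J)-E\Omega_B(J)|>E|\Omega_B|/\Lambda\Big)\le\frac{C\Lambda^2}{\eta E|\Omega_B|}=O(\Lambda^{-9}).$$
Outside this event,
$$z_B=\ell\varphi_B(n\Lambda)^{1/2}\{1+O(\log\Lambda/\Lambda)\}\ge c\Lambda^{2/3},$$
and $B$ is regular for large $n$. Consequently,
$$\sum_{B\text{ regular}}\zeta(z_B)\ge2(n\Lambda)^{1/2}\{1-O_P(\log\Lambda/\Lambda)\}-O(\ell^{-1}\log\Lambda)=2(n\Lambda)^{1/2}-o_P(n^{1/2}).$$
This proves (G.1). ∎
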